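# Uniform Sampling for Heterogeneous Rank Aggregation: Tight Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ items are ranked by $M$ users of unequal and unknown accuracy, adaptive sampling of users has been justified by comparison with one algorithm that samples them uniformly. We determine the sample complexity of the *best* algorithm that samples them uniformly. For every accuracy profile and every fixed confidence level, we give a formula that is tight up to constant factors. It shows that for $M\le N\log N$ adaptive sampling saves a factor of at most $O(M)$, although the usual comparison suggests $M^2$. For accuracies drawn from a fixed distribution, we find the exact leading constant for every growth rate of $M$, and prove that all algorithms fail with high probability below it. When $M$ is of order $N\log N$, the constant solves an integral equation, and all optimal algorithms must interleave searching and confirming on the same schedule.

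## 1 Introduction

Rank aggregation asks for the order of $N$ items, given noisy answers to pairwise comparisons. When the answers come from a crowd, some of its $M$ users are more accurate than others, and it is not known which. Wu et al. (2022) proposed to grade users against the part of the ranking already built, and to stop querying those who do badly. They measured the benefit against a baseline that sends each query to a uniformly random user. If user $u$ is right with probability $\frac12+\Delta_u$, the baseline costs about $N\log N/\bar\Delta^2$ queries, where $\bar\Delta$ is the average of the $\Delta_u$. For $M=o(\sqrt N)$, their algorithm approaches the cost $N\log N/\max_u\Delta_u^2$ of asking only the best user. The ratio can be as large as $M^2$.

This baseline gives up two things at once: it does not choose who answers, and it ignores who answered. Uniform sampling forces only the first. To learn how much any adaptive sampling method can gain, one needs a lower bound for all uniform-sampling algorithms and an algorithm that meets it. Such a bound also constrains the algorithm of Wu et al., which samples uniformly for at least its first $2M^2\log(NM/\delta)$ queries, where $\delta$ is the allowed failure probability.

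We supply these bounds. The difficult case is a large crowd, where each user answers too few queries for their accuracy to be estimated, and the value of an answer changes as the algorithm runs.

**Our contributions** are the following.

- For every accuracy profile, we determine the sample complexity of uniform sampling up to constant factors (Theorem 5.1).
- For i.i.d. accuracies, we locate a sharp threshold for exact ranking (Theorem 5.2). The noisy sorting constant of Gu and Xu (2023) is the special case of identical users.
- When $M\asymp N\log N$, we determine how every optimal algorithm must spread its queries over time (Theorem 5.4). Locating all items first and confirming afterwards is optimal for identical users, but is strictly suboptimal here.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the algorithms, Section 5 the theorems, and Section 6 two examples. Section 7 concludes. All proofs are in the appendices.

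**Notation.** Logarithms are natural, $L=N\log N$, $[M]=\{1,\dots,M\}$ and $x_+=\max\{x,0\}$. We write $a\asymp b$ for $a=\Theta(b)$. The abbreviation w.h.p. means with probability $1-o(1)$ as $N\to\infty$.

## 2 Related Work

**Active ranking.** Feige et al. (1994) sort with $O(N\log(N/\delta))$ noisy comparisons, and Ren et al. (2019) give instance-dependent bounds. Wang et al. (2022) studied the leading constant for a single known noise level. Gu and Xu (2023) determined it, as the sum of a cost for locating items and a cost for confirming adjacent pairs. Their work is the closest to our Theorem 5.2, and we use both this decomposition and their random pivots. Their noise is memoryless with a known law. In a crowd, the answers of one user are dependent through that user's unknown accuracy, so the two costs interact. Wu et al. (2022) and Jin et al. (2025) study ranking from several sources when the algorithm chooses the source.

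**Crowdsourcing and sparse signals.** For binary labeling, Karger et al. (2014) showed that the mean squared accuracy of the workers governs the budget; see also Khetan and Oh (2016). The same quantity appears in our results for $M\le L$. Their message-passing algorithm also weights an answer by the worker's record on other tasks, as our final test does. For larger crowds, Theorem 5.1 uses hard thresholding and the second-moment method from sparse signal detection (Baraud, 2002; Collier et al., 2017). There, $k$ signals among $M$ coordinates lead to the factor $\log(1+M/k^2)$. We need $L$ nats of information, which changes the factor to $\log(1+ML/k^2)$, and we treat arbitrary profiles.

## 3 Preliminaries and Problem Setup

### 3.1 Ranking With Uniformly Sampled Users

There are $N\ge2$ items with an unknown ranking $\pi$. As in Wu et al. (2022), user $u\in[M]$ answers each query correctly with probability $\frac12+\Delta_u$, independently of other queries. We allow $\Delta_u\in[0,\frac12]$ and put $\theta_u=2\Delta_u$. Pairs are written with the smaller index first, and $\pi(e)\in\{\pm1\}$ is the true answer for the pair $e$. A pair is *adjacent* if its items are consecutive in $\pi$.

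**Definition 3.1 (Uniform sampling).** At step $t$, the algorithm chooses a pair $e_t$, using everything seen so far. A user $U_t$ is then drawn uniformly from $[M]$. The algorithm observes $U_t$ and $Y_t=\pi(e_t)Z_t$, where $Z_t\in\{\pm1\}$ has mean $\theta_{U_t}$. An algorithm with *budget* $T$ outputs a ranking after at most $T$ steps, and *succeeds* if that ranking is $\pi$.

Given the accuracies, the pairs $(U_t,Z_t)$ are i.i.d. and independent of $\pi$. We call them *graded answers*. The algorithm does not observe $Z_t$. We consider two kinds of crowd.

- **Fixed crowd.** The values $\Delta_1\ge\dots\ge\Delta_M$, with $\Delta_1>0$, are known, but their assignment to users is not. Let $\mathcal C_{\rm unif}$ be the least budget with which some algorithm succeeds with probability at least $1-\delta$ for every ranking and every assignment.
- **Random crowd.** The $\theta_u$ are i.i.d. from a known distribution $G$ with positive mean, supported on $[0,b]$ for some $b<1$. We keep $G$ fixed as $N\to\infty$, and $M=M(N)\to\infty$ at any rate. We take $\pi$ uniform, which loses nothing because items can be relabeled at random. Wu et al. also use i.i.d. accuracies for large crowds, in their Appendix B.

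### 3.2 Ranking With a Single User

For $m\in[0,1)$, define the increasing, strictly convex functions
$$I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),\qquad J(m)=m\log\tfrac{1+m}{1-m}.$$
With $I(1)=\log2$, we have $I(m)\le m^2$ on $[0,1]$.

**Proposition 3.2.** (a) (Feige et al., 1994.) If comparisons are wrong independently with a common probability at most $1/4$, then $O(N\log(N/\delta))$ comparisons suffice to find $\pi$ with probability $1-\delta$.

(b) (Gu and Xu, 2023, Theorems 1 and 2.) For one user with fixed known $\theta\in(0,1)$, the number of comparisons necessary and sufficient for error probability $o(1)$ is $(1\pm o(1))\big(1/I(\theta)+1/J(\theta)\big)L$.

Ignoring identities turns a uniformly sampled crowd into one user of accuracy $\bar\Delta$. Up to a doubly logarithmic term, this gives the baseline cost $\mathcal C_{\rm ave}\asymp L/\bar\Delta^2$ of Wu et al. for fixed $\delta$. Our question is:

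> How much of the gap between this baseline and the best user is forced by uniform sampling?

### 3.3 Information Rates of a Random Crowd

Let $m_{u,t}$ be the posterior mean of $\theta_u$ given the first $t$ graded answers. Define
$$I_t=\mathbb E\,I(m_{1,t}),\qquad J_t=\mathbb E\,J(m_{1,t}).$$
These numbers depend only on $G$, $M$ and $t$. Our threshold will be
$$T^*=\min\{T:\Psi(T)\ge L\},\qquad\text{where}\quad \Psi(T)=\sum_{t=0}^{T-1}\Big(\frac1{I_t}+\frac1{J_T}\Big)^{-1}.\tag{1}$$

## 4 Uniform Sampling and User Weighting

Algorithm 1 is for a fixed crowd. It scores users by their consistency on one pair, so it needs no ground truth. Its parameters are chosen in Appendix A.2.

**Algorithm 1: Screen-and-Rank$(T,x,q)$**

1. Ask one fixed pair $T$ times. Set $\xi_u=\sqrt{M/T}\,\big|\sum_{t:U_t=u}Y_t\big|$ and $W_u=\xi_u\mathbf 1\{\xi_u\ge x/2\}$.
2. Run the algorithm of Proposition 3.2(a) with failure probability $\delta/2$. Answer each of its comparisons by the sign of $\sum W_{U_t}Y_t$ over $q$ fresh queries, breaking ties by a fair coin.

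Algorithm 2 is for a random crowd. It splits the ranking into $K$ blocks and handles one block per stage. Items are located with the weights available at the time. The answers meant to confirm their order are stored, and are evaluated only at the end, when the weights are best.

A *short vote* on a pair is the majority of $2\lceil\sqrt{\log N}\rceil+1$ answers. A *long vote* is the majority of $2\lceil C_0\log N\rceil+1$ answers, for a large constant $C_0=C_0(G)$. Given $\varepsilon\in(0,1)$ and a large constant $K=K(\varepsilon,G)$, set
$$P=\lceil N/\log^3N\rceil,\quad B=\lceil3\log^4N\rceil,\quad N_0=\lceil(1+\varepsilon)N/K\rceil,\quad Q=\lceil(1+\varepsilon)\log N/J_{T^*}\rceil,$$
$$t_1=0,\qquad Q_j=\lceil(1+\varepsilon)\log N/I_{t_j}\rceil,\qquad t_{j+1}=t_j+N_0(Q_j+Q).$$
The algorithm uses $P$ sorted pivots, whose $P+1$ gaps are called *buckets*, and three subroutines.

1. **Locate$(z,W,Q_j)$** gives each bucket mass $1$ and repeats the following step $Q_j$ times. It removes a median bucket, meaning one with at most half of the remaining mass on either side, and compares $z$ once with a pivot bounding that bucket. If user $u$ answers, masses on the indicated side are multiplied by $1+W_u$ and the others by $1-W_u$.

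   It then binary-searches for $z$, with short votes, among the at most $2Q_j$ pivots bounding removed buckets. The result is used to grade the $Q_j$ answers. If the interval found is a single bucket, that bucket is returned.

2. **Test$(e)$** asks the pair $e$ a total of $Q$ times, and grades these answers by one extra short vote.

3. **Merge** combines sorted lists two at a time, in rounds, using long votes. To merge two lists, it compares their heads, binary-searches for the worse head in the other list, outputs the items before that position, and repeats.

The multiplicative update in Locate goes back to Horstein (1963). Removing the medians and searching among them afterwards follows Dereniowski et al. (2021).

**Algorithm 2: Staged-Ranking$(\varepsilon,K)$**

1. Merge-sort $P$ random pivots with long votes. Split the buckets as evenly as possible into $K$ blocks of consecutive buckets. Assign each other item to a block by binary search with short votes.
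2. For stages $j=1,\dots,K$:
   - Let $W$ be the posterior means computed from the answers graded in earlier stages.
   - Call Locate on up to $N_0$ items assigned to block $j$. Place each item in the returned bucket, provided that bucket is in block $j$ and holds fewer than $B$ items.
   - Merge-sort each bucket of block $j$ with short votes. Call Test on each pair of consecutive items in it.
3. For each $j$, let $W$ be the posterior means computed from the answers graded in **all stages other than $j$**. *Accept* a pair tested in stage $j$ if
$$\sum_t\log\frac{1+W_{U_t}\tilde Y_t}{1-W_{U_t}\tilde Y_t}\ge(1+\varepsilon/2)\log N.$$
The sum is over its $Q$ answers, with $\tilde Y_t=1$ if the answer agrees with the listed order and $\tilde Y_t=-1$ otherwise.
4. Cut the bucket lists at all pairs not accepted. Add the pivots and unplaced items as one-item lists, and Merge all lists.

If $M<N$, the algorithm first asks one pair $\lceil N\sqrt{\log N}\rceil$ times and grades these answers by a long vote. It then uses the resulting posterior means as $W$ throughout.

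## 5 Theoretical Analysis

### 5.1 Sample Complexity for a Fixed Crowd

**Theorem 5.1.** Let $\delta\in(0,1/4]$. For any $N\ge2$, $M\ge1$ and any fixed crowd, define
$$H=\min\left\{\frac{L}{\bar\Delta^2},\ \ \min_{1\le k\le\min\{M,\sqrt{ML}\}}\frac{M\big(L+k\log(1+ML/k^2)\big)}{\Delta_1^2+\dots+\Delta_k^2}\right\}.$$
Then $cH\le\mathcal C_{\rm unif}\le C_\delta H$, where $c>0$ is an absolute constant and $C_\delta$ depends only on $\delta$.

*Proof.* See Appendix A. ∎

The first term is the baseline. The second is the cost of screening for the top $k$ users and weighting them. The lower bound holds even if the whole sequence of users is revealed in advance.

### 5.2 Sharp Threshold for a Random Crowd

**Theorem 5.2.** Consider a random crowd, let $T^*$ be given by (1), and fix $\varepsilon\in(0,1)$.

(a) Every uniform-sampling algorithm with budget $(1-\varepsilon)T^*$ succeeds with probability $o(1)$.

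(b) Algorithm 2, with suitable parameters and budget $(1+\varepsilon)T^*$, succeeds with probability $1-o(1)$.

*Proof.* Part (a) is proved in Appendix B and part (b) in Appendix C. ∎

**Corollary 5.3.** If $M/L\to\mu\in[0,\infty]$, then $T^*/L\to\tau$, where, for $\theta\sim G$,
$$\tau=\frac1{\mathbb E I(\theta)}+\frac1{\mathbb E J(\theta)}\quad\text{if }\mu=0,\qquad\qquad\tau=\frac1{I(\mathbb E\theta)}+\frac1{J(\mathbb E\theta)}\quad\text{if }\mu=\infty.$$
For $0<\mu<\infty$, $\tau$ is the unique solution of
$$\int_0^\tau\frac{ds}{1/\mathsf i(s/\mu)+1/\mathsf j(\tau/\mu)}=1.\tag{2}$$
Here $\mathsf i(s)$ and $\mathsf j(s)$ are the expectations of $I$ and $J$ at a user's posterior mean after a Poisson$(s)$ number of that user's graded answers.

*Proof.* See Appendix B.1. ∎

**Remark.** In (1), $I$ is evaluated at the current time and $J$ at the final time. Informally, an answer used for searching must guide the next query, so its value depends on what is already known about its author. An answer used for confirming can be reweighted after the whole record is in. An algorithm would therefore like to confirm early and search late, but it cannot confirm a pair that it has not found. This conflict determines the schedule.

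**Theorem 5.4.** Suppose $G$ is not a point mass and $M\asymp L$. Consider any uniform-sampling algorithm that makes exactly $T=(1+o(1))T^*$ queries. W.h.p., if it succeeds, then for all $r\le T$ the number of its first $r$ queries that are on adjacent pairs equals
$$\sum_{t<r}\frac{I_t}{I_t+J_T}+o(L).$$

*Proof.* See Appendix B.4. ∎

Thus a constant fraction of the queries must go to adjacent pairs from the start. An algorithm that locates all items before confirming any pair, as that of Gu and Xu does, cannot reach $T^*$.

### 5.3 Comparison With Adaptive Sampling

**Proposition 5.5.** Fix $\delta\le1/4$ and a fixed crowd with $M\le L$. Then $\mathcal C_{\rm unif}\asymp ML/\sum_u\Delta_u^2$. No algorithm that chooses its users improves on this by more than a factor of order
$$M\Delta_1^2\Big/\sum_u\Delta_u^2\ \le\ M,$$
and an oracle that knows the best user attains this factor.

*Proof.* Every term in $H$ is at least $ML/\sum_u\Delta_u^2$, and the term $k=M$ is at most twice that. Any answer carries at most $I(2\Delta_1)\le4\Delta_1^2$ nats, so Fano's inequality, as in Appendix A.1, forces $\Omega(L/\Delta_1^2)$ queries. Majority votes of the best user and Proposition 3.2(a) achieve this order. ∎

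**Remark.** Wu et al. ask for a gap to the oracle that is sublinear in $N$. For a random crowd with $G$ not a point mass, uniform sampling cannot provide one. Jensen's inequality gives $T^*\ge(1/\mathbb EI(\theta)+1/\mathbb EJ(\theta))L$. By Proposition 3.2(b), this exceeds the cost of the best user by $\Omega(N\log N)$. When $M=\omega(\sqrt N)$, the same lower bound applies to their elimination algorithm, since it removes nobody during its first $T^*$ queries.

## 6 Examples

**A few experts.** Suppose $k$ users have accuracy $\Delta$ and the rest guess. Theorem 5.1 gives
$$\mathcal C_{\rm unif}\asymp\frac M{\Delta^2}\Big(\frac Lk+\log\Big(1+\frac{ML}{k^2}\Big)\Big),\qquad\text{whereas}\qquad\mathcal C_{\rm ave}\asymp\frac{M^2L}{k^2\Delta^2}.$$
For $k=1$, the case singled out by Wu et al., the optimum is of order $M(L+\log M)/\Delta^2$, against $M^2L/\Delta^2$ for the baseline. For $k\ge\sqrt{ML}$, the baseline is already optimal in order.

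**Two groups.** Suppose each user is right with probability $0.95$ with chance $1/3$, and guesses otherwise. The best user needs about $2.40L$ queries. Uniform sampling needs about $7.20L$ if $M=o(L)$ and about $27.27L$ if $M=\omega(L)$. Equation (2) covers the range in between.

## 7 Conclusions

We determined the cost of uniform user sampling, up to constants for every crowd and to leading order for random crowds. This identifies how much of the advantage claimed for adaptive sampling is due to choosing the users. Our results concern a fixed confidence level, and our algorithms know either the list of accuracies or their distribution. The lower bounds hold despite this knowledge. We leave open the dependence on a vanishing $\delta$ and the design of matching algorithms without this knowledge.

## Appendix A. Proof of Theorem 5.1

Let $H'=H/4$, which is the expression for $H$ with $\theta$ in place of $\Delta$. Put $\bar k=\min\{M,\lfloor\sqrt{ML}\rfloor\}$ and $\lambda_k=\log(1+ML/k^2)$, so that $\lambda_k\ge\log2$ for $k\le\bar k$. Given $T$, put $x_k=\theta_k\sqrt{T/M}$. In this appendix, $C$ denotes absolute constants.

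### A.1 Lower Bound

Assign the accuracies to users uniformly at random. Let $\Phi$ be the expected KL divergence of the law of $(Z_1,\dots,Z_T)$ given $U=(U_1,\dots,U_T)$ from the uniform law on $\{\pm1\}^T$.

**Lemma A.1.** If $c\le1/8$ and $T\le cH'$, then $\Phi\le CcL$.

*Proof.* The hypothesis says that
$$\sum_kx_k\le\sqrt{cML},\qquad\sum_{i\le k}x_i^2\le c(L+k\lambda_k)\quad(k\le\bar k).\tag{3}$$
Let $k_0$ be the largest $k\le\bar k$ with $x_k^2>2c\lambda_k$, or $0$ if there is none. Put $S=\sum_{k\le k_0}x_k^2$. If $k_0>0$, then $S>2ck_0\lambda_{k_0}$, so (3) gives $S\le cL+S/2$. In all cases $S\le2cL$.

By convexity, conditioning on who holds the top $k_0$ accuracies can only increase the expected divergence. The answers of these users are then independent of the rest, and contribute at most $\frac TM\sum_{k\le k_0}I(\theta_k)\le S$. If $k_0>M/2$, we instead condition on the whole assignment and get $\Phi\le\sum_kx_k^2\le2S$. So assume $k_0\le M/2$, and let $\Phi'$ be the contribution of the other users.

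Let $\sigma,\sigma'$ be independent uniform assignments of the remaining indices to these users, and let $\kappa$ be a uniform permutation of $\{k_0+1,\dots,M\}$. From $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality over $U$,
$$\Phi'\le\log\mathbb E\Big(1+\frac1M\sum_u\theta_{\sigma(u)}\theta_{\sigma'(u)}\Big)^T\le\log\mathbb E\prod_{k>k_0}e^{x_kx_{\kappa(k)}}.$$
The entries of a uniformly permuted list are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative nondecreasing functions of distinct entries, the mean of the product is at most the product of the means. Using $\log y\le y-1$ and $e^{xy}-1\le xy\,e^{(x^2+y^2)/2}$, we obtain
$$\Phi'\le\frac2M\sum_{k,l>k_0}(e^{x_kx_l}-1)\le\frac2M\Big(\sum_{k>k_0}x_ke^{x_k^2/2}\Big)^2.$$

For $k_0<k\le\bar k$, we have $x_k^2\le2c\lambda_k$, and hence
$$x_ke^{x_k^2/2}\le C\sqrt c\,e^{\lambda_k/4}\le C\sqrt c\,(2ML/k^2)^{1/4}.$$
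These terms sum to at most $C\sqrt{cML}$.

Indices $k>\bar k$ exist only if $M>L$, and then $\bar k\ge\sqrt{ML}/2\ge L/2$. For them, (3) gives $x_k^2\le c(L/\bar k+\lambda_{\bar k})\le4c$. So their terms sum to at most $2\sum_kx_k\le2\sqrt{cML}$. Therefore $\Phi'\le CcL$. ∎

Now take $\pi$ uniform and fix the algorithm's random seed. Given $\pi$ and $U$, the map from $Z$ to $Y$ is a bijection of $\{\pm1\}^T$. Hence the mutual information between $\pi$ and the transcript is at most $\Phi$. By Fano's inequality, success probability $3/4$ requires information at least $\mathrm{KL}(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/N!))=\Omega(L)$. This contradicts Lemma A.1 when $c$ is a small absolute constant.

### A.2 Upper Bound

It suffices to find weights for which $W_{U_t}Z_t$ has positive mean and
$$\mathbb E[W_{U_t}^2]\big/\big(\mathbb E[W_{U_t}Z_t]\big)^2=O_\delta(H'/L).\tag{4}$$
Indeed, $H'\ge L$, so by Chebyshev's inequality some $q=O_\delta(H'/L)$ makes each simulated comparison wrong with probability at most $1/4$. Step 2 of Algorithm 1 then costs $O_\delta(H')$. If the first term of $H$ is the minimum, we skip Step 1 and take $W\equiv1$.

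Otherwise, let $C_1=320/\delta$ and $T=\lceil C_1H'\rceil$. For the analysis, number the users by accuracy. Some $k\le\bar k$ satisfies $\sum_{u\le k}x_u^2\ge C_1(L+k\lambda_k)$. Also,
$$\sum_{u\le k}\lambda_u\le k\lambda_k+2\sum_{u\le k}\log(k/u)\le k\lambda_k+2k\le4k\lambda_k.$$
So the indices $u\le k$ with $x_u^2<C_1\lambda_u/4$ contribute at most $C_1k\lambda_k$ to $\sum_{u\le k}x_u^2$. Hence there is a largest $k_1\le k$ with $x_{k_1}^2\ge C_1\lambda_{k_1}/4$. Set $x=x_{k_1}$ and $S=\sum_{u\le k_1}x_u^2$. Then
$$x^2\ge\max\{80\lambda_{k_1},\,32/\delta\},\qquad S\ge\max\{L,\,k_1x^2\}.$$

Let $E_u=\sqrt{M/T}\sum_{t\le T}(\mathbf 1\{U_t=u\}Z_t-\theta_u/M)$. Then $|\xi_u-x_u|\le|E_u|$ and $\mathbb EE_u^2\le1$. The summands of $E_u$ are bounded by $2\sqrt{M/T}\le2/x$. Bernstein's inequality therefore gives $\mathbb P(|E_u|\ge s)\le2e^{-sx/10}$ for $s\ge x/4$. Integrating, the variable $V=4\sum_uE_u^2\mathbf 1\{|E_u|\ge x/4\}$ satisfies
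$$\mathbb EV\le CMe^{-x^2/80}\le Ck_1^2/L.$$
Thus $V\le Ck_1^2/(\delta L)$, except with probability $\delta/4$.

Put $A=\sum_uW_ux_u$. If $W_u>2x_u$, then $|E_u|\ge W_u/2\ge x/4$. Consequently $\sum_uW_u^2\le2A+V$.

By Chebyshev's inequality, $\sum_{u\le k_1}x_u^2\mathbf 1\{\xi_u<x_u/2\}$ has mean at most $4k_1\le4S/x^2$. It therefore exceeds $S/2$ with probability at most $\delta/4$. Each $u\le k_1$ with $\xi_u\ge x_u/2$ has $W_u\ge x_u/2$, so outside this event $A\ge S/4$.

With probability at least $1-\delta/2$, the ratio in (4) is thus
$$\frac{T\sum_uW_u^2}{A^2}\le T\Big(\frac8S+\frac{16V}{S^2}\Big)=O_\delta(T/L).$$
This completes the proof of Theorem 5.1. ∎

## Appendix B. Lower Bound for a Random Crowd

From now on, constants may depend on $G$.

### B.1 Basic Properties

Let $i_n$ and $j_n$ be the expectations of $I$ and $J$ at a user's posterior mean after exactly $n$ of that user's graded answers. The posterior means form a martingale. Their mean squared error is at most that of the sample mean, hence at most $1/n$. By convexity, $i_n\uparrow\mathbb EI(\theta)$ and $j_n\uparrow\mathbb EJ(\theta)$.

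The numbers $I_t$ and $J_t$ are the averages of $i_n$ and $j_n$ over $n\sim\mathrm{Bin}(t,1/M)$. So they are nondecreasing in $t$, they lie between positive constants, and $J_{t+1}-J_t\le J(b)/M$. It follows that $\Psi(T)/T$ is nondecreasing, that $T^*\asymp L$, and that
$$0\le\Psi(T+1)-\Psi(T)\le\log2+TJ(b)/M,\qquad\Psi(T^*)=L+o(L).\tag{5}$$

*Proof of Corollary 5.3.* For $s>0$, $\mathrm{Bin}(\lfloor sL\rfloor,1/M)$ converges in law to Poisson$(s/\mu)$, read as $\infty$ if $\mu=0$ and as $0$ if $\mu=\infty$. By bounded convergence, $\Psi(\lfloor\tau L\rfloor)/L$ tends to the integral in (2) for each $\tau>0$. This limit increases continuously and strictly from $0$ to $\infty$ with $\tau$. Its integrand is constant in the two extreme cases. ∎

**Lemma B.1.** Fix a set of steps, and let $n_u$ count the answers of user $u$ in it. Let $X_u$ be a function of $\theta_u$ and of these graded answers, the same function for each $u$. If $h(n)=\mathbb E[X_u\mid n_u=n]$ is nondecreasing, then $\operatorname{Var}(\sum_uX_u)\le M\,\mathbb EX_1^2$.

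*Proof.* The $X_u$ are independent given the user sequence. So for $u\ne v$, $\operatorname{Cov}(X_u,X_v)=\operatorname{Cov}(h(n_u),h(n_v))$. The counts are multinomial, so $\mathbb E[h(n_v)\mid n_u]$ is nonincreasing in $n_u$. The covariance is therefore nonpositive. ∎

For the rest of this appendix, fix an algorithm that makes exactly $T\asymp L$ queries. All estimates are uniform over algorithms, so we may take it to be deterministic. Let $a_t$ indicate that $e_t$ is adjacent. Let $F_r$ be the number of distinct adjacent pairs among $e_1,\dots,e_r$. Let $\mathcal F_t$ be generated by $\pi$ and the first $t$ graded answers, so that $e_t$ and $a_t$ are $\mathcal F_{t-1}$-measurable.

### B.2 The Cost of Finding Adjacent Pairs

The next lemma says that each adjacent pair found costs $\log N$ nats. Only queries on non-adjacent pairs can pay, and each pays at the rate current when it was asked.

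**Lemma B.2.** W.h.p., for all $r\le T$,
$$F_r\log N\le\sum_{t\le r}(1-a_t)I_{t-1}+o(L).$$

*Proof.* Let $K'=\lceil\sqrt{\log N}\rceil$. Call $T$ and the multiples of $\lceil T/K'\rceil$ in $[0,T]$ *checkpoints*. Since $F_r$ is monotone and checkpoints are $o(L)$ apart, it suffices to treat checkpoints $r$. Let $t^-$ be the last checkpoint strictly before $t$. Put $m_t=m_{U_t,t-1}$ and $\hat m_t=m_{U_t,t^-}$, and define
$$D_r=\sum_{t\le r}\big[\log(1+m_tZ_t)-a_t\log(1+\hat m_tZ_t)\big].$$

*Step 1: a short description of the true grades.* Condition on the user sequence. An answer sequence $y\in\{\pm1\}^r$ then determines the queries. Let the description $\alpha(\pi,y)$ consist of two parts:

- the steps at which an adjacent pair is asked for the first time, each marked with its true answer;
- for each checkpoint before $r$, the out-degree sequence of the graph of pairs asked so far, oriented by $\pi$.

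An acyclic orientation of a known graph is determined by its out-degrees, as one sees by repeatedly deleting a sink. This fact is standard; see Manber and Tompa (1984). There are at most $\binom{T+N}N=e^{O(N\log\log N)}$ possible out-degree sequences. So all descriptions lie in a fixed set $\mathcal A$ with
$$|\mathcal A|\le2^N\binom{T+N}N^{K'+1}=e^{o(L)}.$$

*Step 2: change of measure.* For each $\alpha\in\mathcal A$, generate answers sequentially as follows, and call their law $\mathbb Q_\alpha$. Suppose $\alpha$ marks step $t$, or an earlier query of the same pair, with sign $s$, taking the earliest such mark. Grade the answers up to $t^-$ by the orientation encoded in $\alpha$, compute the posterior mean $\hat m$ of user $U_t$, and draw $y_t$ with mean $s\hat m$. If there is no such mark, or if decoding fails, draw $y_t$ uniformly.

The true likelihood is $\mathbb P(y\mid\pi)=\prod_{t\le r}(1+m_tZ_t)/2$. Therefore
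$$\mathbb P(y\mid\pi)=e^{D_r}\,\mathbb Q_{\alpha(\pi,y)}(y).$$
Suppose $\alpha$ has $f$ marks. Given $y$, every $\pi$ with $\alpha(\pi,y)=\alpha$ contains $f$ specified ordered adjacencies, so there are at most $(N-f)!$ such rankings. Since $N^f(N-f)!/N!\le N^N/N!\le e^N$,
$$\mathbb E\big[N^{F_r}e^{-D_r}\big]=\sum_{\alpha}\sum_y\mathbb Q_\alpha(y)\sum_{\pi:\,\alpha(\pi,y)=\alpha}\frac{N^{F_r}}{N!}\le|\mathcal A|e^N=e^{o(L)}.$$
By Markov's inequality and a union bound, w.h.p. $F_r\log N\le D_r+o(L)$ at all checkpoints.

*Step 3: the size of $D_r$.* We now stop conditioning on the user sequence. Given $\mathcal F_{t-1}$, the $t$-th term of $D_r$ has mean
$$(1-a_t)\,\frac1M\sum_uI(m_{u,t-1})+a_td_t,\qquad d_t=\mathbb E\Big[\log\frac{1+m_tZ_t}{1+\hat m_tZ_t}\,\Big|\,\mathcal F_{t-1}\Big].$$
By Lemma B.1, the average over $u$ differs from $I_{t-1}$ by $O(M^{-1/2})$ in expected absolute value.

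The variable $d_t$ is an average of KL divergences, so $d_t\ge0$. Its expectation is $I_{t-1}-I_{t^-}$, and these expectations sum to at most $\lceil T/K'\rceil\log2=o(L)$.

Finally, the terms of $D_r$ are bounded. By Doob's inequality, its martingale part has expected maximum $O(\sqrt T)$. Hence w.h.p. $D_r\le\sum_{t\le r}(1-a_t)I_{t-1}+o(L)$ for all $r$. ∎

### B.3 The Cost of Confirming Adjacent Pairs

Let $n_e$ be the total number of queries on the pair $e$. Sums over $e$ below run over the $N-1$ adjacent pairs.

**Lemma B.3.** W.h.p., if the algorithm succeeds, then $\sum_e(\log N-J_Tn_e)_+=o(L)$.

*Proof.* Let $\pi^e$ be $\pi$ with the pair $e$ swapped. Let $\Lambda_e$ be the log-likelihood ratio of $\pi$ against $\pi^e$ for the full transcript, with the accuracies integrated out.

*Step 1: success needs large likelihood ratios.* Suppose the algorithm succeeds and $\sum_ee^{-\Lambda_e}>\log N$. Then its output has posterior probability below $1/\log N$. The probability of being correct with such an output is at most $1/\log N$. So w.h.p. success implies, by concavity of the logarithm,
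$$\sum_e(\log N-\Lambda_e)_+\le\sum_e\log(1+Ne^{-\Lambda_e})\le N\log(1+\log N)=o(L).\tag{6}$$

*Step 2: splitting $\Lambda_e$ into single answers.* Let $n_u^\pm$ count the right and wrong answers of user $u$, and let $n_{u,e}^\pm$ count those on the pair $e$. Define
$$w(p,q)=\mathbb E[(1+\theta)^p(1-\theta)^q],\qquad f_u(d)=\log\frac{w(n_u^+,n_u^-)}{w(n_u^+-d,\,n_u^-+d)}.$$
Swapping $e$ reverses exactly the grades on $e$. Hence $\Lambda_e=\sum_uf_u(n_{u,e}^+-n_{u,e}^-)$.

With $\rho_u=(1+\theta_u)/(1-\theta_u)$, we have $f_u(d)=-\log\mathbb E[\rho_u^{-d}\mid\mathcal F_T]$. So $f_u$ is concave, $f_u(0)=0$, and $f_u(\pm1)$ is bounded. Put $\ell_t=f_{U_t}(Z_t)$ and $c_u=-f_u(1)-f_u(-1)\ge0$. Concavity gives $f_u(d)\le|d|f_u(\operatorname{sign}d)$ for integers $d$, and therefore
$$\Lambda_e\le\sum_{t:e_t=e}\ell_t+\Gamma_e,\qquad\Gamma_e=\sum_uc_u\min\{n_{u,e}^+,n_{u,e}^-\}.\tag{7}$$

Only pairs with $n_e\le n_0:=\log N/J_0$ contribute to the sum in the lemma. We bound the expected sum of $\Gamma_e$ over these pairs in two ways.

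First, $c_u\le-\operatorname{Cov}(\rho_u,\rho_u^{-1}\mid\mathcal F_T)=O(\operatorname{Var}(\theta_u\mid\mathcal F_T))$. After $n$ answers, the expected posterior variance is at most $1/n$. This gives the bound $O(M)$.

Second, the minimum in (7) is at most the number of times that $u$ answers $e$ after having already answered it. While a pair has been asked fewer than $n_0$ times, each query on it is such a repeat with conditional probability at most $n_0/M$. This gives the bound $O(Tn_0/M)$.

The smaller of the two bounds is $O(\sqrt{Tn_0})=o(L)$.

*Step 3: each answer is worth $J_{T-1}$.* Let $\tilde m_t$ be the posterior mean of $\theta_{U_t}$ given $U_t$ and the other $T-1$ graded answers. Then
$$\ell_t=\log\frac{1+\tilde m_tZ_t}{1-\tilde m_tZ_t},\qquad\text{so}\qquad\mathbb E\ell_t=J_{T-1}.$$
Since $\ell_t$ depends on the future, we enlarge $\mathcal F_t$ to $\mathcal G_t$ by adding all the totals $n_u^\pm$. Given these totals, $\ell_t$ is a function of $(U_t,Z_t)$. By exchangeability, the graded answers are a uniformly ordered fixed multiset. Hence
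$$\mathbb E[\ell_t\mid\mathcal G_{t-1}]=\bar\ell_t:=\frac1{T-t+1}\sum_{s\ge t}\ell_s.$$

The variance bound for sampling without replacement gives $\mathbb E|\bar\ell_t-\bar\ell_1|=O((T-t+1)^{-1/2})$. Lemma B.1, with $X_u=\sum_{t:U_t=u}\ell_t$ and $h(n)=nj_{n-1}$, gives $\operatorname{Var}\bar\ell_1=O(1/M+1/T)$. Thus $\sum_t\mathbb E|\bar\ell_t-J_{T-1}|=o(L)$.

For each $e$, the sum $\sum_t\mathbf 1\{e_t=e\}(\ell_t-\bar\ell_t)$ is a $\mathcal G_t$-martingale with second moment $O(\mathbb En_e)$. By Cauchy–Schwarz, the expected absolute values of these sums add up to $O(\sqrt{NT})=o(L)$. We conclude that
$$\mathbb E\sum_e\Big|\sum_{t:e_t=e}\ell_t-J_{T-1}n_e\Big|=o(L).\tag{8}$$

The lemma follows from (6), (7), (8), the bound on $\Gamma_e$, Markov's inequality and $J_{T-1}\le J_T$. ∎

### B.4 Proofs of Theorems 5.2(a) and 5.4

*Proof of Theorem 5.2(a).* For $0\le r\le T$, define
$$g(r)=\sum_{t\le r}(1-a_t)I_{t-1}+J_T\sum_{t>r}a_t.$$
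There are $N-1-F_r$ adjacent pairs whose queries all come after time $r$. By Lemma B.3, w.h.p. on success the second term is at least $(N-1-F_r)\log N-o(L)$. Adding Lemma B.2, we find that w.h.p. success implies
$$g(r)\ge L-o(L)\quad\text{for all }r.\tag{9}$$

We average (9) over $r$ so that the algorithm's choices cancel. Because $I_t$ is nondecreasing, there is a random index $R\in\{0,\dots,T\}$ with
$$\mathbb P(R\ge t)=\frac{J_T}{I_{t-1}+J_T}\qquad(1\le t\le T).$$
In $\mathbb E_Rg(R)$, both $1-a_t$ and $a_t$ have coefficient $I_{t-1}J_T/(I_{t-1}+J_T)$. Hence, for every sequence $(a_t)$,
$$\mathbb E_R\,g(R)=\Psi(T).\tag{10}$$

Pad the algorithm to exactly $T=\lfloor(1-\varepsilon)T^*\rfloor$ queries. Monotonicity of $\Psi(T)/T$ and (5) give $\Psi(T)\le(1-\varepsilon)L+o(L)$. Then (9) contradicts (10), so the success probability is $o(1)$. ∎

*Proof of Theorem 5.4.* Since $M\asymp L$, (5) gives $\Psi(T)=L+o(L)$. Since $G$ is not a point mass, $i_1>i_0$. Thus, for $1\le r<T$,
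$$I_r-I_{r-1}\ge\frac1M\Big(1-\frac1M\Big)^{r-1}(i_1-i_0)=\Omega(1/L),$$
and so $\mathbb P(R=r)=\Omega(1/L)$.

The increments of $g$ are bounded. If $g$ exceeded $L$ by $\Omega(L)$ at one point, it would do so on an interval of length $\Omega(L)$. That would contradict (9) and (10). Hence, on the event (9), uniformly in $r$,
$$g(r)-g(0)=\sum_{t\le r}(I_{t-1}+J_T)\Big(\frac{I_{t-1}}{I_{t-1}+J_T}-a_t\Big)=o(L).$$
Summation by parts against the bounded monotone sequence $1/(I_{t-1}+J_T)$ completes the proof. ∎

## Appendix C. Proof of Theorem 5.2(b)

We show that w.h.p. Algorithm 2 returns $\pi$ within $T^*+O(\varepsilon L)$ queries. Rescaling $\varepsilon$ then proves the claim.

Pad Steps 1 and 2 with dummy votes and dummy calls, so that each stage makes exactly $N_0$ calls to each of Locate and Test, and the role of every step is fixed in advance. Dummy calls use an arbitrary non-pivot item or an arbitrary pair. Their answers are graded as usual, and their outcomes are otherwise ignored. The $Q_j$ or $Q$ single queries of a call are its *main steps*. Stage $j$ has $t_{j+1}-t_j$ main steps.

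W.h.p. the average of the $\theta_u$ is at least $\mathbb E\theta/2$. A vote is wrong exactly when its $Z_t$ have negative sum. By Hoeffding's inequality, this has probability $e^{-\Omega(\sqrt{\log N})}$ for a short vote and at most $N^{-3}$ for a long vote. So w.h.p. all long votes are right.

**Lemma C.1.** For large $K$ and $N$, Steps 1–3 use at most $T^*+O(\varepsilon L)$ queries. For each $j$, at least $T^*$ main steps lie outside stage $j$.

*Proof.* Let $h_t=(1/I_t+1/J_{T^*})^{-1}$. This is nondecreasing and lies between a positive constant and $1$. By construction,
$$(t_{j+1}-t_j)h_{t_j}=(1+o(1))(1+\varepsilon)^2L/K.$$
So each stage has $O(L/K)$ main steps, and monotonicity gives
$$\sum_{t<t_{K+1}}h_t=(1+\varepsilon)^2L+O(L/K)+o(L).$$
By (5), $\sum_{t<T^*}h_t=L+o(L)$. For large $K$, it follows that $\varepsilon L\le t_{K+1}-T^*=O(\varepsilon L)$, and each stage has at most $\varepsilon L$ main steps.

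The other queries consist of $O(P\log P)$ long votes, $O(N\log\log N)$ short votes and, if $M<N$, the initial calibration. They total $o(L)$. ∎

Next we compare the algorithm's weights with those given by the true grades. If $M\ge N$, let $\mathcal S_j$ be the set of main steps before stage $j$, and $\mathcal S_j'$ the set of main steps outside stage $j$. If $M<N$, let both be the set of calibration steps. Let $m^j_u$ and $\tilde m^j_u$ be the posterior means given the true graded answers in $\mathcal S_j$ and $\mathcal S'_j$, respectively. The *ideal sum* of a call in stage $j$, taken over its main steps, is
$$\sum_t\log(1+m^j_{U_t}Z_t)\quad\text{for Locate},\qquad\sum_t\log\frac{1+\tilde m^j_{U_t}Z_t}{1-\tilde m^j_{U_t}Z_t}\quad\text{for Test}.$$
Its *actual sum* is the same expression with the algorithm's weights. A *fault* is a wrong short vote, or a call whose ideal sum is below $(1+3\varepsilon/4)\log N$.

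**Lemma C.2.** W.h.p. the following hold.

(i) There are at most $N/\log^7N$ faults.

(ii) Every call to Test has ideal sum above $-(1+\varepsilon/4)\log N$.

(iii) Every actual sum is within $o(\log N)$ of the corresponding ideal sum.

*Proof.* Fix $j$. Condition on the accuracies and on all $(U_t,Z_t)$ other than the main steps of stage $j$. This fixes $m^j$ and $\tilde m^j$, and leaves the main steps of stage $j$ i.i.d. For one such step $(U,Z)$, consider the conditional means of
$$\log(1+m^j_UZ),\qquad\log\frac{1+\tilde m^j_UZ}{1-\tilde m^j_UZ},\qquad\frac{1-\tilde m^j_UZ}{1+\tilde m^j_UZ}.$$
Each is an average of bounded terms over users. Apply Lemma B.1 with $h(n)=i_n$, $j_n$ and $1$, respectively. W.h.p. the three means are $I_{|\mathcal S_j|}+o(1)$, $J_{|\mathcal S_j'|}+o(1)$ and $1+o(1)$.

The first two are at least $I_{t_j}-o(1)$ and $J_{T^*}-o(1)$. For $M\ge N$, this follows from $|\mathcal S_j|=t_j$ and Lemma C.1. For $M<N$, it holds because the number of calibration answers of a given user tends to infinity in probability.

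By Hoeffding's inequality, each call is now a fault with probability $N^{-\Omega(1)}$. The expected number of wrong short votes is $Ne^{-\Omega(\sqrt{\log N})}$. Markov's inequality gives (i).

Applying Markov's inequality to the exponential of minus the ideal sum, a given test violates (ii) with probability at most
$$(1+o(1))^QN^{-1-\varepsilon/4}=o(1/N).$$
A union bound gives (ii).

For (iii), the weights are exact if $M<N$, so let $M\ge N$. Call a user *bad* if they answer a main step outside stage $j$ in a call with a wrong grading vote. The set of bad users is determined by the variables we conditioned on. When the pivots are sorted correctly, both weights that the algorithm uses for stage $j$ are ideal for every other user.

W.h.p. there are at most $N/\log^7N$ wrong short votes, and hence at most $M/\log N$ bad users. The number of main steps of a call in stage $j$ that are answered by bad users is then binomial with mean $O(1)$. It exceeds $3\log N/\log\log N$ with probability at most $N^{-2}$. All weights lie in $[0,b]$, so each such step changes the sum by $O(1)$. A union bound gives (iii). ∎

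**Lemma C.3.** Suppose the pivots are sorted correctly. If a call to Locate has actual sum above $\log(P+1)$ and its short votes are right, then it returns the true bucket.

*Proof.* After a median is removed, each side has at most half of the previous total mass. The two multipliers add up to $2$, so the total mass never exceeds $P+1$. As long as the true bucket remains, each step multiplies its mass by $1+W_{U_t}Z_t$. If it were never removed, its final mass would exceed $P+1$. So it is removed, and the closing binary search finds it. ∎

*Proof of Theorem 5.2(b).* W.h.p. every bucket has at most $B$ true items, since $B$ given consecutive items avoid the pivots with probability at most $N^{-3}$. The rank of the $i$-th pivot has mean $i(N+1)/(P+1)$ and variance $O(N^2/P)$. So w.h.p. each block has $(1+o(1))N/K$ true items. Assume these events, those of Lemma C.2, and that all long votes are right. By (i), no block is assigned more than $N_0$ items.

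The statistic in Step 3 equals the actual sum if the listed order is right, and its negative otherwise. By (ii) and (iii), no wrongly ordered pair is accepted. So all lists given to Merge are correctly ordered, and the output is $\pi$.

It remains to bound the cost of Merge. Each fault affects at most two buckets: either the true and the assigned bucket of one item, or the bucket being sorted or tested. By (iii) and Lemma C.3, an unaffected bucket receives exactly its true items. It is sorted correctly, and all its consecutive pairs are accepted. The number of adjacent pairs that are not accepted is therefore at most
$$2P+2BN/\log^7N=O(N/\log^3N).$$

Cut $\pi$ at these pairs, obtaining $s=O(N/\log^3N)$ segments. Each list is a union of whole segments. No item can fall inside a segment that it does not belong to, so each iteration of a merge outputs a nonempty union of whole segments. A round of merges thus takes $O(s\log N)$ long votes, and there are $O(\log N)$ rounds. Merge uses $O(s\log^3N)=O(N)$ queries in total. Together with Lemma C.1, this proves the theorem. ∎
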